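# APPROXIMATE CONVEXITY AND THE LEAST GAIN IN QUADRATIC EIGENVALUE ASSIGNMENT WITH BOUNDED FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which spectra can be assigned to a controllable vibrating structure by real state feedback of Frobenius norm at most $t$. The assignable characteristic polynomials lie in an ellipsoid that is read off from one determinant in the system matrices. Conversely, every point of this ellipsoid is assignable once $t$ is multiplied by a fixed polynomial in the dimension and by a condition number $\chi$ of the open loop. The number $\chi$ is at most the eigenvector condition number, and it equals one for conservative structures in energy coordinates. No genericity, separation of eigenvalues or bounded number of actuators is assumed. A randomized algorithm, in exact arithmetic, approximates the globally least gain within the same factor. A power of the dimension and the factor $\chi$ are unavoidable for any convex description, although our power is large. As applications, we find the exact exponential rate of the gain needed to damp a uniform mass–spring chain, and show that forbidding eigenvector spill-over can be exponentially expensive.

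2020 *Mathematics Subject Classification.* 93B52, 93B55, 93B60, 90C26.

*Key words and phrases.* quadratic eigenvalue assignment, minimum norm feedback, Heymann's lemma.

## 1. Introduction

Let a structure with $n$ degrees of freedom and $p\le n$ actuators be governed by

$$M\ddot x+D\dot x+Nx=Bu,\tag{1}$$

where $M,D,N\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $\det M\ne0$. Put $m=2n$ and

$$A=\begin{bmatrix}0&I\\-M^{-1}N&-M^{-1}D\end{bmatrix},\qquad \hat B=\begin{bmatrix}0\\M^{-1}B\end{bmatrix}.$$

Throughout, $(A,\hat B)$ is assumed controllable. The feedback $u=K_1\dot x+K_2x$, written $K=[K_2\ K_1]$, produces the characteristic polynomial

$$q_K(z)=\det(zI-A-\hat BK).$$

Given a real monic $q$ of degree $m$, the quadratic eigenvalue assignment problem (QEAP) asks for a real $K$ with $q_K=q$. The assignable set and the least gain are

$$\mathcal R(t)=\{q_K:\ K\in\mathbb R^{p\times m},\ \|K\|_F\le t\},\qquad g(q)=\min\{t\ge 0:\ q\in\mathcal R(t)\}.$$

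Anis, Abdelkader and Mostafa [2] minimize a least-squares eigenvalue mismatch subject to $\|K\|_F^2\le u_b$. Exact assignment under their constraint is possible precisely when $g(q)^2\le u_b$. Their methods usually stop at different feedbacks, so the experiments leave open how large $g(q)$ is. Local optimization is also the basis of the minimum norm methods in [3, 6, 12] for second-order systems and in [11, 15] for first-order systems. The problem is nonconvex, and [11] notes that convergence to the global minimum is not guaranteed. Mehrmann and Xu [13, 14] derived explicit formulas and perturbation bounds for the gain. With several inputs, their formulas still contain the free choice of closed-loop eigenvectors. We know of no published result that determines $g(q)$ within a polynomial factor for arbitrary actuators and targets, even for undamped structures.

To describe our result, let $P(z)=z^2M+zD+N$ and define the matrix $S(t)$ by

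$$\Delta_t(z,w)=\frac{\det\big(P(z)P(w)^T+t^2(1+zw)BB^T\big)}{(\det M)^2}=\sum_{i,j=0}^m S_{ij}(t)z^iw^j.\tag{2}$$

It is positive definite for $t>0$. Among real monic polynomials $q$ of degree $m$, with coefficient vector $\mathbf q\in\mathbb R^{m+1}$, consider the ellipsoid and the convex set

$$\mathcal E(t)=\{q:\ \mathbf q^TS(t)^{-1}\mathbf q\le e\},\qquad \mathcal P(t)=\{q:\ |q(z)|^2\le e\,\Delta_t(z,\bar z)\ \ \forall z\in\mathbb C\},$$

where $e=\exp(1)$. Let $\Lambda$ be the spectrum of $A$ and put

$$\chi(t)=\sup_{z\in\mathbb C}\frac{\operatorname{dist}(z,\Lambda)}{\sigma_{\min}([zI-A,\ t\hat B])}.\tag{3}$$

The main result, Theorem 4.2, is that for every controllable system and every $t>0$,

$$\mathcal R(t)\subseteq\mathcal E(t)\subseteq\mathcal P(t)\subseteq\mathcal R\big(Cn^{43}\chi(t)\,t\big),\tag{4}$$

with an absolute constant $C$. The factor $\chi(t)$ is moderate if the open-loop modes are well conditioned, or if $(A,t\hat B)$ is not nearly uncontrollable. In either case the bounded assignment constraint is convex up to a polynomial change of the bound.

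The exponent $43$ has not been optimized. The last inclusion is therefore a statement about growth rates and approximability, and gives no useful numerical estimate for small structures. The first inclusion contains no unspecified constant and certifies a lower bound on $g(q)$ at any size.

The proof rests on a quantitative form of Heymann's reduction to one input [9], whose qualitative generic form is classical. The idea of regularizing a spectral problem by a Gaussian perturbation follows [4]. Here the perturbation must be real and must enter through the actuators.

Section 2 gives the lower bound and the algorithm. Section 3 analyzes the random reduction, and Section 4 completes the proof of (4). Section 5 derives a growth law for the least gain. Section 6 contains applications and sharpness examples.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $X^+$ is the pseudoinverse, and $\preceq$ is the semidefinite order. The open-loop polynomial is $a(z)=\det(zI-A)$. A Gaussian vector or matrix has independent real $N(0,1)$ entries. The letter $C$ denotes absolute constants that may change between occurrences.

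**1.1. Preliminaries.** We use the following known facts.

- **(F1)** For a real controllable pair, every real monic polynomial of degree $m$ is assignable by real feedback [19]. There are also real $K_0$ and $v$ for which $(A+\hat BK_0,\hat Bv)$ is controllable [9]. With one input the assigning feedback is unique.
- **(F2)** Let $X$ be an $L$-Lipschitz function of a Gaussian vector. Then $\operatorname{Var}X\le L^2$, and $\mathbb P(X\le\mathbb EX-s)\le e^{-s^2/(2L^2)}$ for $s>0$; see [5].
- **(F3)** (Pólya; see [1].) If $f$ is a monic complex polynomial of degree $k\ge1$, then $\{s\in\mathbb R:|f(s)|\le\eta^k\}$ has measure at most $4\eta$.

**Lemma 1.1.** *The function $\chi$ is nonincreasing, and*

$$1\le\chi(t)\le\min\{\kappa,\ 1+2\|A\|/\delta(t)\}.$$

*Here $\kappa$ is the infimum of $\|V\|\|V^{-1}\|$ over matrices $V$ diagonalizing $A$, with $\kappa=\infty$ if there are none, and $\delta(t)=\min_z\sigma_{\min}([zI-A,\ t\hat B])>0$.*

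*Proof.* The denominator in (3) is nondecreasing in $t$, and the quotient tends to $1$ as $z\to\infty$. The denominator is at least $\sigma_{\min}(zI-A)$. The upper bounds now follow from

$$\operatorname{dist}(z,\Lambda)\le\kappa\,\sigma_{\min}(zI-A),\qquad \operatorname{dist}(z,\Lambda)\le|z|+\|A\|\le\sigma_{\min}(zI-A)+2\|A\|.\qquad\square$$

**1.2. Required determinants.** For a row set $\mathcal I$ and a column set $\mathcal J$ of equal size, let $[K]_{\mathcal{IJ}}$ be the corresponding minor of $K$. The empty minor equals $1$. Put $T_t(z)=[zI-A,\ -t\hat B]$. The first expansion below is the familiar Plücker form of pole placement [7].

**Lemma 1.2.** *One has $\Delta_t(z,w)=\det(T_t(z)T_t(w)^T)$. There are real polynomials $c_{\mathcal{IJ}}$ of degree at most $m$ such that*

$$q_K(z)=\sum_{\mathcal I,\mathcal J}c_{\mathcal{IJ}}(z)[K]_{\mathcal{IJ}},\qquad \Delta_t(z,w)=\sum_{\mathcal I,\mathcal J}t^{2|\mathcal I|}c_{\mathcal{IJ}}(z)c_{\mathcal{IJ}}(w).\tag{5}$$

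*For $t>0$ the matrix $S(t)$ is positive definite and nondecreasing in $t$.*

*Proof.* Let

$$W(z)=(zI-A)^{-1}\hat B=\begin{bmatrix}I\\zI\end{bmatrix}P(z)^{-1}B.$$

Since $\det P=a\det M$, both (2) and $\det(T_t(z)T_t(w)^T)$ equal

$$a(z)a(w)\det\big(I_p+t^2W(w)^TW(z)\big).\tag{6}$$

Apply the Cauchy–Binet formula to $T_1(z)\begin{bmatrix}I\\K\end{bmatrix}$ and to $T_t(z)T_t(w)^T$. This gives (5), with the $c_{\mathcal{IJ}}$ being the signed maximal minors of $T_1$. Thus $S(t)=\sum t^{2|\mathcal I|}\mathbf c_{\mathcal{IJ}}\mathbf c_{\mathcal{IJ}}^T$. By (F1), the $c_{\mathcal{IJ}}$ span all polynomials of degree at most $m$, so $S(t)$ is positive definite. □

## 2. A randomized method for the QEAP

We begin with the two easy inclusions.

**Lemma 2.3.** *For every $t>0$, $\mathcal R(t)\subseteq\mathcal E(t)\subseteq\mathcal P(t)$.*

*Proof.* Let $q=q_K$ with $\|K\|_F\le t$. The Cauchy–Binet formula gives

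$$\sum t^{-2|\mathcal I|}[K]_{\mathcal{IJ}}^2=\det(I+t^{-2}K^TK)\le\exp(t^{-2}\|K\|_F^2)\le e.$$

By (5) and the Cauchy–Schwarz inequality, $(y^T\mathbf q)^2\le e\,y^TS(t)y$ for all real $y$. Hence $\mathbf q\mathbf q^T\preceq eS(t)$, which is equivalent to $q\in\mathcal E(t)$. Testing this matrix inequality on $(1,z,\dots,z^m)^T$ proves the second inclusion. □

Define

$$\tau(q)=\inf\{t>0:\ \mathbf q^TS(t)^{-1}\mathbf q\le e\}.\tag{7}$$

Then $\tau(q)\le g(q)$. If $\tau(q)=0$, then $\mathbf q\mathbf q^T\preceq eS(0)=e\,\mathbf a\mathbf a^T$, which forces $q=a$. For $q\ne a$, continuity and monotonicity show that $q\in\mathcal E(t)$ exactly when $t\ge\tau(q)$.

The method first applies a random feedback at the scale $\tau(q)$, and then finishes with one input.

**Algorithm 2.1.** (Scaled single-input reduction for the QEAP)

Let $M,D,N,B$ and a target $q\ne a$ be given.

1. Starting from $t=1$, double or halve $t$ until $q\in\mathcal E(t)\setminus\mathcal E(t/2)$.
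2. Draw a Gaussian matrix $G=[K_0,\ v]\in\mathbb R^{p\times(m+1)}$.
3. Set $A_0=A+t\hat BK_0$ and $b=t\hat Bv$. Compute the row $k$ with $\det(zI-A_0-bk)=q(z)$. This condition is linear in $k$.
4. Return $K=t(K_0+vk)$.

**Remark 1.** Step 1 makes $O(1+|\log\tau(q)|)$ tests. Each takes polynomially many arithmetic operations in $n$, since $S(t)$ is obtained by interpolating (2). Step 3 also has polynomial cost, and by (F1) it is solvable with probability one. These statements concern exact arithmetic. We make no claim about rounding errors or the sensitivity of the closed-loop eigenvalues.

## 3. Reduction to one input

General small-value estimates for polynomials of degree $p$ would lose a factor exponential in $p$. The first lemma shows that combinations of minors lose only a polynomial factor.

**Lemma 3.4.** *Let $G$ be a Gaussian $p\times m$ matrix and let $f=\sum f_{\mathcal{IJ}}[G]_{\mathcal{IJ}}$ have complex coefficients. Then*

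$$\mathbb E|f|^2=\sum|\mathcal I|!\,|f_{\mathcal{IJ}}|^2.\tag{8}$$

*If $\mathbb E|f|^2=1$, then $\mathbb E|f|^{-1/2}\le Cp^3$.*

*Proof.* Distinct square-free monomials in the entries of $G$ are orthonormal, which gives (8).

Let $\gamma_p$ be the supremum of $\mathbb E|f|^{-1/2}$ subject to $\mathbb E|f|^2=1$, so that $\gamma_0=1$. We expose one carefully chosen row. Regard $f_{\mathcal I}=(f_{\mathcal{IJ}})_{\mathcal J}$ as an element of $\bigwedge^{|\mathcal I|}\mathbb C^m$. If $x$ is the $i$th row of $G$, then $f=f_0+L_ix$. Here $f_0$ and $L_ix$ are combinations of minors of the other rows, and we measure them in the $L^2$ norm.

By Laplace expansion, for $\mathcal I\ni i$ the coefficients of $L_ix$ on the row set $\mathcal I\setminus\{i\}$ form, up to sign, the contraction of $f_{\mathcal I}$ with $x$. Contraction with $x$ has norm at most $\|x\|$. Therefore (8) gives, for the operator norms,

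$$\sum_{i=1}^p\|L_i\|^2\le\sum_{i=1}^p\sum_{\mathcal I\ni i}(|\mathcal I|-1)!\,\|f_{\mathcal I}\|^2\le1.$$

Choose $i$ with $\|L_i\|^2\le1/p$, and put $X=\|f_0+L_ix\|$. Conditioning on $x$ yields

$$\mathbb E|f|^{-1/2}\le\gamma_{p-1}\,\mathbb EX^{-1/2}.\tag{9}$$

We have $\mathbb EX^2=1$, and $X$ is $p^{-1/2}$-Lipschitz in $x$. By (F2),

$$0\le1-\mathbb EX\le\operatorname{Var}X\le\frac1p,\qquad \mathbb E(X-1)^2\le\frac2p,\qquad \mathbb P(X<\tfrac12)\le Ce^{-p/32}.$$

Take a singular value decomposition of $L_i$ as a real-linear map. It expresses $X^2$ as a convex combination of variables $(\alpha+s\zeta)^2$, where $\zeta$ is standard normal and $\alpha^2+s^2=1$. On $[-\frac12,\frac12]$, the laws of the variables $\alpha+s\zeta$ have uniformly bounded densities. Convexity of $y^{-3/8}$ thus gives $\mathbb EX^{-3/4}\le C$. By Hölder's inequality,

$$\mathbb E\big[X^{-1/2};\,X<\tfrac12\big]\le Ce^{-p/96}.$$

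For $X\ge\frac12$ we have $X^{-1/2}\le1-\frac12(X-1)+(X-1)^2$, and the right side is positive for all $X$. Hence

$$\mathbb EX^{-1/2}\le1+3/p+Ce^{-p/96}.$$

Iterating (9) proves $\gamma_p\le Cp^3$. □

The next lemma is a tube estimate in the spirit of Demmel [8] and of Kane's estimates for derivatives of Gaussian polynomials [10]. We need the distance from a real point to the complex zero set.

**Lemma 3.5.** *Let $Z\ne0$ be a polynomial of degree at most $d$ in $\nu$ variables, and let $x\in\mathbb R^\nu$ be Gaussian. The probability that $Z$ has a complex zero at distance less than $\varepsilon$ from $x$ is at most $13d\sqrt\nu\,\varepsilon$.*

*Proof.* Put $R=8\varepsilon$, and let $h$ be an independent Gaussian vector. Call $(x,h)$ bad if $Z(x+sh)=0$ for some complex $s$ with $|s|<R$.

Condition on $h$ and on the component of $x$ orthogonal to $h$. Almost surely, $Z$ has at most $d$ zeros on the resulting complex line. In a bad pair, the remaining coordinate of $x$ lies within $R\|h\|$ of one of these zeros. Thus

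$$\mathbb P(\text{bad})\le2dR\sqrt\nu/\sqrt{2\pi}.$$

By Markov's inequality, outside a set of $x$ of probability at most $13d\sqrt\nu\,\varepsilon$ we have $Z(x)\ne0$ and $\mathbb P_h(\text{bad})\le\frac12$. Fix such an $x$. Near $h=0$, expand

$$\log\frac{Z(x+h)}{Z(x)}=\sum_{k\ge1}\Phi_k(h)\tag{10}$$

into homogeneous polynomials. If $(x,h)$ is not bad, factoring $Z(x+sh)$ in $s$ gives $|\Phi_k(h)|\le dR^{-k}$.

Let $\mu_k$ be the maximum of $|\Phi_k|$ on the real unit sphere, attained at $u$, and suppose $\mu_k>0$. On each line parallel to $u$, the leading coefficient of $\Phi_k$ has modulus $\mu_k$. By (F3),

$$\mathbb P_h\big(|\Phi_k(h)|\le4^{-k}\mu_k\big)\le1/\sqrt{2\pi}<\tfrac12.$$

Some $h$ therefore avoids this event and is not bad. It follows that $\mu_k\le d(4/R)^k$.

For complex $h=h_1+ih_2$, the number $2^{-k}\Phi_k(h)$ is a Fourier coefficient of $\vartheta\mapsto\Phi_k(h_1\cos\vartheta+h_2\sin\vartheta)$. Hence $|\Phi_k(h)|\le d(8\|h\|/R)^k$. The series (10) converges on the complex ball $\|h\|<\varepsilon$. Its exponential equals $Z(x+h)/Z(x)$ there, so $Z(x+h)\ne0$ on that ball. □

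For the rest of this section take $t=1$, and write

$$T=T_1,\qquad H(z)=T(z)T(z)^*,\qquad U(z)=H(z)^{-1/2}T(z).$$

Controllability makes $H(z)$ positive definite, and $U(z)$ has orthonormal rows. The following covering bound depends only on the dimension. Its proof uses the rank argument behind Welch's bound [18].

**Lemma 3.6.** *For $0<\theta<1$ there is a set $\mathcal N\subset\mathbb C$ with at most $Cm\theta^{-2}\log(4m/\theta)$ points and the following property. For each $z\in\mathbb C$ there are $w\in\mathcal N$ and a unitary $O$ with $\|OU(z)-U(w)\|\le2\theta$.*

*Proof.* Put

$$\psi(z,w)=\det(U(z)U(w)^*)=\frac{\Delta_1(z,\bar w)}{\sqrt{\Delta_1(z,\bar z)\Delta_1(w,\bar w)}}.$$

Suppose $|\psi(z_i,z_j)|^2\le1-\theta^2$ for all distinct $i,j\le s$. The Hermitian matrix $[\psi(z_i,z_j)^k]$ has rank at most $km+1$, because $\Delta_1^k$ has degree at most $km$ in each variable. Its squared trace is at most its rank times its squared Frobenius norm, so

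$$s^2\le(km+1)\big(s+s^2e^{-k\theta^2}\big).$$

For $k=\lceil4\theta^{-2}\log(4m/\theta)\rceil$ we have $(km+1)e^{-k\theta^2}\le\frac12$. Hence $s\le2(km+1)$.

Let $\mathcal N$ be a maximal set of this kind. Every $z$ has some $w\in\mathcal N$ with $|\psi(z,w)|^2>1-\theta^2$. The singular values of $U(z)U(w)^*$ are at most $1$, so they all exceed $1-\theta^2$. Choose a unitary $O$ that makes $OU(z)U(w)^*$ positive definite. Then

$$(OU(z)-U(w))(OU(z)-U(w))^*=2I-2OU(z)U(w)^*\preceq2\theta^2I.\qquad\square$$

We can now prove the quantitative form of Heymann's lemma.

**Theorem 3.1.** *Let $G=[K_0,\ v]$ be a Gaussian $p\times(m+1)$ matrix, and put*

$$\widetilde T(z)=[zI-A-\hat BK_0,\ -\hat Bv],\qquad \widetilde H(z)=\widetilde T(z)\widetilde T(z)^*.$$

*With probability at least $\frac12$, one has $\|G\|_F\le4m$ and, for all $z\in\mathbb C$,*

$$H(z)\preceq(900m^4)^2\,\widetilde H(z),\qquad \det H(z)\le(Cm^{34})^2\det\widetilde H(z).\tag{11}$$

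*Proof.* Let $Z(G)$ be the determinant of the controllability matrix of $(A+\hat BK_0,\hat Bv)$. It has degree at most $m^2$ in at most $2m^2$ variables, and it is nonzero by (F1). Put $\varepsilon=1/(150m^3)$. By Lemma 3.5 and Markov's inequality, the following event $\Omega$ has probability at least $\frac34$: $\|G\|_F\le4m$, and no complex zero of $Z$ has distance less than $\varepsilon$ from $G$.

We claim that on $\Omega$,

$$\|y^*\widetilde T(z)\|\ge\varepsilon\|y^*\hat B\|\qquad\forall\,z\in\mathbb C,\ y\in\mathbb C^m.\tag{12}$$

If this fails, the matrix

$$G'=G+\frac{\hat B^Ty\,y^*\widetilde T(z)}{\|y^*\hat B\|^2}$$

satisfies $\|G'-G\|_F<\varepsilon$. Since $\widetilde T(z)=[zI-A,\ 0]-\hat BG$, it also satisfies $y^*([zI-A,\ 0]-\hat BG')=0$. The pair belonging to $G'$ then has a left eigenvector annihilating its input. Thus $Z(G')=0$, a contradiction.

From (12) we obtain

$$\|y^*T(z)\|\le\|y^*\widetilde T(z)\|+(4m+1)\|y^*\hat B\|\le L\|y^*\widetilde T(z)\|,\qquad L=900m^4.$$

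This is the first inequality in (11).

Taking determinants in it would lose a factor $L^{2m}$, so the second inequality needs a separate argument. Write $\widetilde T=TF$ with $F=\begin{bmatrix}I&0\\K_0&v\end{bmatrix}$. Then

$$\varphi(z)=\big(\det\widetilde H(z)/\det H(z)\big)^{1/2}$$

is the product of the $m$ singular values of $U(z)F$. On $\Omega$ these are all at least $1/L$, and $\|F\|\le5m$.

Apply Lemma 3.6 with $\theta=1/(10m^2L)$. The set $\mathcal N$ does not depend on $G$ and has at most $Cm^{14}$ points. Let $w\in\mathcal N$ be the point associated with $z$. On $\Omega$, corresponding singular values of $U(z)F$ and $U(w)F$ differ by at most $1/(mL)$. Therefore

$$\varphi(w)\le(1+1/m)^m\varphi(z)\le e\,\varphi(z).\tag{13}$$

For fixed $w$ we have $\det\widetilde H(w)\ge|q_{K_0}(w)|^2$. By (5) and (8), $\mathbb E|q_{K_0}(w)|^2\ge\det H(w)$. Lemma 3.4 gives $\mathbb E\varphi(w)^{-1/2}\le Cm^3$, and so

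$$\mathbb P\Big(\min_{w\in\mathcal N}\varphi(w)<\eta\Big)\le Cm^{17}\eta^{1/2}.$$

This is at most $\frac14$ when $\eta$ is a sufficiently small absolute multiple of $m^{-34}$. Intersecting the complementary event with $\Omega$ and using (13) completes the proof. □

## 4. Global bounds for the gain

It remains to convert a pointwise bound on $q$ into a bound on the single-input gain. We use a $\bar\partial$ argument with the projection onto a holomorphic kernel, as in work on the corona problem [17]. The resulting integral is estimated through the variation of rational functions, as in the proof of the Kreiss matrix theorem [16]. This avoids any dependence on eigenvalue gaps.

**Lemma 4.7.** *Let $(A_0,b)$ be a controllable single-input pair of order $m$. Put $\widetilde T(z)=[zI-A_0,\ -b]$ and $q(z)=\det(zI-A_0-bk)$. Suppose that a set $\Lambda\subset\mathbb C$ of at most $m$ points and numbers $Q,L$ satisfy*

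$$|q(z)|^2\le Q^2\det\big(\widetilde T(z)\widetilde T(z)^*\big),\qquad \operatorname{dist}(z,\Lambda)\,\|\widetilde T(z)^+\|\le L\qquad\forall z\in\mathbb C.$$

*Then $\|k\|\le16m^2(m+1)^2QL$.*

*Proof.* Put

$$\xi(z)=\begin{bmatrix}\operatorname{adj}(zI-A_0)\,b\\ \det(zI-A_0)\end{bmatrix},\qquad \ell=[-k,\ 1],\qquad \Pi=\frac{\xi\xi^*}{\|\xi\|^2}.$$

The entries of $\xi$ are the signed maximal minors of $\widetilde T$. Hence $\|\xi\|^2=\det(\widetilde T\widetilde T^*)>0$, and $\Pi$ is the orthogonal projection onto $\ker\widetilde T$. Since $\ell\xi=q$, we have $\|\ell\Pi\|\le Q$.

As $\xi$ is holomorphic, $\bar\partial\Pi=\Pi\,\bar\partial\Pi$. Differentiating $\Pi^2=\Pi$ then gives $(\bar\partial\Pi)\Pi=0$. Taking adjoints gives $\Pi\,\partial\Pi=0$.

The row $Y=\ell\widetilde T^+$ is smooth on $\mathbb C$ and satisfies $\ell=\ell\Pi+Y\widetilde T$. Apply $\bar\partial$ and multiply on the right by $\widetilde T^+$ to get

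$$\bar\partial Y=-\ell\Pi\,(\bar\partial\Pi)\,\widetilde T^+.$$

At infinity, $Y=-k/z+O(|z|^{-2})$. Green's formula $\oint Y\,dz=2i\iint\bar\partial Y\,dx\,dy$ on large discs therefore yields

$$\|k\|\le\frac1\pi\iint_{\mathbb C}\|\bar\partial Y\|\,dx\,dy\le\frac{QL}{\pi}\sum_{\lambda\in\Lambda}\iint_{\mathbb C}\frac{\|\bar\partial\Pi\|}{|z-\lambda|}\,dx\,dy.\tag{14}$$

In polar coordinates $z=\lambda+re^{i\vartheta}$ we have $\Pi\,\partial_r\Pi=e^{-i\vartheta}\bar\partial\Pi$. Each integral in the last sum is thus at most

$$\int_0^{2\pi}\!\!\int_0^\infty\|\partial_r\Pi\|\,dr\,d\vartheta.$$

On a ray, the real and imaginary parts of each entry of $\Pi$ are quotients of real polynomials in $r$ of degree at most $2m$, with values in $[-1,1]$. Such a function is constant or takes each value at most $2m$ times. Its total variation is therefore at most $4m$. Summing over the entries bounds the inner integral by $8m(m+1)^2$. Substitution in (14) proves the lemma. □

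The main theorem follows.

**Theorem 4.2.** *Let the system (1) be controllable. For every $t>0$,*

$$\mathcal R(t)\subseteq\mathcal E(t)\subseteq\mathcal P(t)\subseteq\mathcal R\big(Cn^{43}\chi(t)\,t\big).$$

*Moreover, let $q\ne a$ be real and monic of degree $2n$, and let $\tau=\tau(q)$ be given by (7). Then:*

(a) *The least gain satisfies $\tau\le g(q)\le Cn^{43}\chi(\tau)\,\tau$.*

(b) *Algorithm 2.1 assigns $q$ with probability one. With probability at least $\frac12$, its output satisfies $\|K\|_F\le Cn^{43}\chi(\tau)\,g(q)$.*

*Proof.* By Lemma 2.3, only the last inclusion remains. Replacing $\hat B$ by $t\hat B$ and $K$ by $K/t$, we may assume $t=1$.

Fix $G=[K_0,\ v]$ in the event of Theorem 3.1. By (11), the pair $(A+\hat BK_0,\hat Bv)$ is controllable. Let $q\in\mathcal P(1)$, and let $k$ be the real row assigning $q$ to this pair. From (3) and (11),

$$|q(z)|^2\le e\det H(z)\le(Cm^{34})^2\det\widetilde H(z),\qquad \operatorname{dist}(z,\Lambda)\|\widetilde T(z)^+\|\le900m^4\chi(1).$$

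Lemma 4.7 gives $\|k\|\le Cm^{42}\chi(1)$. The real matrix $K=K_0+vk$ assigns $q$, and

$$\|K\|_F\le4m(1+\|k\|)\le Cm^{43}\chi(1).$$

This proves the inclusion.

Part (a) follows because $\tau\le g(q)$ and $q\in\mathcal E(\tau)$. For (b), Step 1 of the algorithm ends with $\tau\le t<2\tau$, so $\chi(t)\le\chi(\tau)$. The remaining steps carry out the construction above. □

**Remark 2.**

- The proofs apply to any real controllable pair of order $m$ with at most $m$ inputs, with $\Delta_t=\det(T_t(z)T_t(w)^T)$ and with $m$ in place of $n$.
- Suppose $M$ and $N$ are symmetric positive definite and $D=-D^T$. In the coordinates $(N^{1/2}x,M^{1/2}\dot x)$ the system matrix is skew-symmetric, so $\chi\equiv1$. For the gain $\|[K_2N^{-1/2},\ K_1M^{-1/2}]\|_F$, the approximation factor then depends on $n$ alone.
- Let $f$ be any real function of the closed-loop spectrum, such as the mismatch in [2] with optimally paired eigenvalues. Put $f_*(t)=\inf_{\mathcal R(t)}f$. Then
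$$f_*\big(Cn^{43}\chi(t)t\big)\le\inf_{\mathcal E(t)}f\le f_*(t).$$
The middle problem has $2n$ unknowns and one convex quadratic constraint, although its objective need not be convex.

## 5. Growth of the least gain

For simple open-loop eigenvalues, the criterion can be estimated explicitly. The residues below also occur in the classical single-input gain formula; compare [13].

**Theorem 5.3.** *Let (1) be controllable, let $B$ have rank $p$, and let $A$ have simple eigenvalues $\lambda_j$ with unit left eigenvectors $y_j$. For a real monic $q\ne a$ of degree $m$, put*

$$\Gamma=\max_j\left|\frac{q(\lambda_j)}{a'(\lambda_j)}\right|,\quad \gamma=\min_{i\ne j}|\lambda_i-\lambda_j|,\quad \beta=\min_j\|y_j^*\hat B\|,\quad \sigma=\sigma_{\min}(\hat B).$$

*Let $\rho$ bound both $\|A\|$ and the moduli of the roots of $q$. Then*

$$\frac{\gamma}{2\kappa\|\hat B\|}\left[\Big(\frac{2\Gamma}{\gamma}\Big)^{1/p}-1\right]\le g(q)\le Cn^{43}\kappa\Big(\frac{m\Gamma}{\beta}\Big)^{1/p}\Big(\frac{6m\rho}{\sigma}\Big)^{1-1/p}.$$

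*Proof.* Write $q/a=1+\sum_jr_j/(z-\lambda_j)$, so that $\Gamma=\max_j|r_j|$.

If $K$ assigns $q$, then $q/a=\det(I_p-KW)$. On the circle $|z-\lambda_j|=\gamma/2$ we have $\|W\|\le2\kappa\|\hat B\|/\gamma$. Cauchy's formula gives

$$|r_j|\le\frac\gamma2\left(1+\frac{2\kappa\|\hat B\|\|K\|_F}{\gamma}\right)^p,$$

which is the lower bound.

For the upper bound, define $t$ by $t^p=(m\Gamma/\beta)(6m\rho/\sigma)^{p-1}$. By Theorem 4.2 and Lemma 1.1, it suffices to show that $q\in\mathcal P(t)$. For $|z|\ge5m\rho$,

$$|q/a|^2\le\Big(\frac{5m+1}{5m-1}\Big)^{2m}\le e,$$

while $\Delta_t(z,\bar z)\ge|a(z)|^2$ by (6).

Now let $|z|\le5m\rho$ and $d=\operatorname{dist}(z,\Lambda)>0$. All $p$ singular values of $W(z)$ are at least $\sigma/(6m\rho)$. The largest is at least $\beta/d$, because $y_j^*W=y_j^*\hat B/(z-\lambda_j)$. Thus (6) gives

$$\frac{\Delta_t(z,\bar z)}{|a(z)|^2}\ge1+\Big(\frac{m\Gamma}{d}\Big)^2\ge\frac12\Big(1+\frac{m\Gamma}{d}\Big)^2\ge\frac12\left|\frac{q(z)}{a(z)}\right|^2.$$

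The required inequality extends to $\Lambda$ by continuity. □

## 6. Examples

The first two examples apply the bounds. The last two show what any convex description of $\mathcal R(t)$ must lose.

**Example 6.1.** (Uniform damping of a chain.) Take the undamped version of the shear beam in [2, Example 6.4]:

$$M=I_n,\qquad D=0,\qquad N=\operatorname{tridiag}(-1,2,-1).$$

Let the columns of $B$ be any $p$ distinct coordinate vectors, one of which is $e_1$. Fix $\alpha>0$ and shift every eigenvalue to the left by $\alpha$, so that $q(z)=a(z+\alpha)$. We claim that, as $n\to\infty$,

$$\log g(q)=\frac np\,h(\alpha)+O(\log n),\qquad h(\alpha)=2\operatorname{arccosh}\frac{\alpha+\sqrt{\alpha^2+16}}4.\tag{15}$$

The implied constant depends only on $\alpha$.

The eigenvalues are $\pm2i\sin\frac{j\pi}{2n+2}$, $1\le j\le n$. The normalized mode shapes have first entries $\sqrt{2/(n+1)}\sin\frac{j\pi}{n+1}$. Hence $1/\gamma=O(n^2)$ and $1/\beta=O(n^{3/2})$. Energy coordinates give $\kappa=O(n)$. Also $\sigma=\|\hat B\|=1$, and we may take $\rho=4+\alpha$.

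With $z=2\sinh u$ and $\operatorname{Re}u\ge0$, one has

$$a(z)=\frac{\sinh(2(n+1)u)}{\sinh2u},\qquad 4\cosh(\operatorname{Re}u)=|z-2i|+|z+2i|.$$

It follows that $1\le|a'(\lambda_j)|\le Cn^3$. On the segment $\alpha+i[-2,2]$ we have $\log|a(z)|=2n\operatorname{Re}u+O(1)$. The maximum of $2\operatorname{Re}u$ on this segment is $h(\alpha)$. It is attained at the endpoints, which lie within $O(n^{-2})$ of points $\lambda_j+\alpha$. Thus $\log\Gamma=nh(\alpha)+O(\log n)$.

Since $p\le n$, we have $(2\Gamma/\gamma)^{1/p}\ge e^{h(\alpha)/2}$ for large $n$. Theorem 5.3 now gives (15). In particular, crowding all actuators at one end gives the same exponential rate as spreading them along the chain.

**Example 6.2.** (The cost of no spill-over.) The formulation in [2] preserves the eigenvalues that are not being moved. No spill-over methods such as [3, 6] preserve their eigenvectors as well. The difference in gain can be exponential.

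Fix $p\ge2$. Take the chain of Example 6.1 with a single actuator at its end. Add $p-1$ uncoupled undamped unit masses with frequencies $3,\dots,p+1$, each with its own actuator. Shift the chain eigenvalues by $-\alpha$ and keep the others.

The quotient $q/a$ is the same as for the chain alone. Theorem 5.3 therefore gives

$$g(q)=\exp\big(nh(\alpha)/p+O(\log n)\big).$$

A feedback that preserves the eigenpairs of the added masses must vanish on their states, because $\hat B$ has full column rank. The closed loop is then block triangular, and the chain must be assigned through one input. By (15) with $p=1$, every such feedback has

$$\|K\|_F\ge\exp\big(nh(\alpha)-O(\log n)\big).$$

**Example 6.3.** (A power of $n$ is necessary.) Let $M=N=B=I_n$ and $D=0$, with $n\ge2$. Then $\chi\equiv1$. For $s>0$, the feedbacks $K_1=0$, $K_2=\pm sI$ have norm $t=s\sqrt n$. The midpoint of their characteristic polynomials is

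$$q(z)=\tfrac12\big[(z^2+1+s)^n+(z^2+1-s)^n\big].$$

It has a root with $|z^2+1|=s\cot\frac\pi{2n}\ge sn/2$.

Since $A$ is normal and $\|\hat B\|=1$, every root of $q$ lies within $g(q)$ of $\pm i$. Hence $g(q)(2+g(q))\ge sn/2$. For small $s$ this gives $g(q)\ge\sqrt n\,t/6$.

Every convex set containing $\mathcal R(t)$ contains $q$. The exponent in (4) therefore cannot be lowered below $\frac12$, whichever convex set is used.

**Example 6.4.** (The factor $\chi$ is necessary.) For $0<\omega\le1$, let

$$M=B=I_2,\qquad D=\omega J,\qquad N=\omega^2I_2,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

Energy coordinates give $\chi\le\kappa\le1/\omega$. The feedbacks $K_1=0$, $K_2=\pm\omega^2I$ have norm $t=\sqrt2\,\omega^2$. The midpoint of their characteristic polynomials is $q=z^4+3\omega^2z^2+2\omega^4$.

Suppose that a real $K$ with $\|K_1\|\le\omega/2$ assigns $q$. Put $D_1=J-K_1/\omega$ and $N_1=I-K_2/\omega^2$. Then $\frac14\le\det D_1\le\frac94$. Comparing coefficients gives

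$$\operatorname{tr}D_1=0,\qquad \operatorname{tr}N_1=3-\det D_1,\qquad \operatorname{tr}(D_1N_1)=0,\qquad \det N_1=2.$$

A real similarity takes $D_1$ to a nonzero multiple of $J$. By the third equation, the same similarity takes $N_1$ to a symmetric matrix. Thus $(\operatorname{tr}N_1)^2\ge4\det N_1=8$, contradicting $\frac34\le\operatorname{tr}N_1\le\frac{11}4$.

Consequently $g(q)/t>1/(3\omega)\ge\chi(t)/3$. This ratio is unbounded as $\omega\to0$ with $n=2$ fixed. The linear dependence on $\chi$ in (4) is therefore optimal.

## Conclusion

For every controllable quadratic system, the characteristic polynomials assignable with bounded real feedback are described by an explicit ellipsoid, up to a factor $Cn^{43}\chi$ in the bound. The main consequences are the following.

- The globally least gain has a computable lower bound. In exact arithmetic, a scaled random reduction to one input attains this bound within the stated factor with probability at least $\frac12$.
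- For conservative structures in energy coordinates, the factor depends only on the dimension.
- For uniform damping of a chain with an end actuator, the exponential rate of the least gain is given by (15).
- Preserving only the unmoved eigenvalues can be exponentially cheaper than also preserving their eigenvectors.

The dependence on $\chi$ is optimal. The best exponent of $n$ lies between $\frac12$ and $43$, and we leave its value open.
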